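# A curvature threshold for nonconvex-concave min-max problems with a nearly convex max function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies composite nonconvex-concave min-max problems whose primal objective is $\mu$-weakly convex, where $\mu$ may be far smaller than the lower curvature $m$ of the saddle function. Fix the smoothness constants, the dual diameter and the initial gap, and let $\rho^{4/3}\lesssim\mu\le m$. As $\rho\to0$, the dimension-free deterministic complexity of finding a $(\rho,\rho)$-primal-dual stationary point is shown to be $\min\{\rho^{-5/2},\mu^{3/4}\rho^{-3}\}$, up to logarithmic factors. Hence the $O(\rho^{-5/2})$ bound of Kong and Monteiro remains optimal until $\mu$ falls to the order of $\rho^{2/3}$, and it can be improved below that threshold. For near directional stationarity at small tolerances, the factor $m$ in their bound can be replaced by $\mu^{3/4}m^{1/4}$ and, for deterministic methods, by nothing smaller, up to powers of $\log(m/\mu)$. The lower bounds allow exact proximal steps in the dual variable.

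## 1. Introduction

The goal of this paper is to determine how much near convexity of $\hat p$ helps in finding stationary points of

$$\min_{x\in X}\{\hat p(x):=p(x)+h(x)\},\qquad p(x):=\max_{y\in Y}\Phi(x,y). \tag{1}$$

Here $h$ is closed and convex, $Y$ is a compact convex set of diameter at most $D_y$, and $\Phi$ is concave in $y$ and $m$-weakly convex in $x$. The gradient $\nabla_x\Phi$ is $L_x$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$. We write $G:=L_yD_y$ and let $\Delta$ bound the initial optimality gap.

Kong and Monteiro [7] smooth $p$ and apply an accelerated inexact proximal point method. Their AIPP-S scheme finds a $(\rho_x,\rho_y)$-primal-dual stationary point, or a point near a $\delta$-directional stationary point. The leading terms of its oracle complexities are, respectively,

$$\frac{m^{1/2}L_yD_y^{1/2}\Delta}{\rho_x^2\rho_y^{1/2}}\qquad\text{and}\qquad\frac{mG\Delta}{\delta^3}. \tag{2}$$

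Both bounds involve the lower curvature $m$ of the functions $\Phi(\cdot,y)$. Maximization can remove most of this curvature, so $\hat p$ may be $\mu$-weakly convex with $\mu\ll m$. In smooth minimization, every decrease in the lower curvature of the objective improves the leading term of the known bounds [3, 6]. One might therefore hope to put $\mu$ in place of $m$ in (2).

Our main result rules this out. Let $\Lambda:=mD_y\rho_y/\rho_x^2$ and suppose that, for a large absolute constant $C$,

$$\Delta\ge C\left(\frac{\rho_x^2}{\mu}+D_y\rho_y\right),\qquad G\ge C\rho_x\left[\left(\frac m\mu\right)^{3/4}+\Lambda^{5/6}\right]. \tag{3}$$

These conditions hold for fixed problem constants and small $\rho_x=\rho_y$. We prove that every deterministic method then needs

$$\Omega\left(\min\left\{\frac{m^{1/2}L_yD_y^{1/2}\Delta}{\rho_x^2\rho_y^{1/2}},\ \frac{\mu^{3/4}m^{1/4}G\Delta}{\rho_x^3}\right\}\right) \tag{4}$$

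oracle calls to find a $(\rho_x,\rho_y)$-primal-dual stationary point. If (3) holds with $(\rho_x,\rho_y)=(\delta,0)$, the second term is also a lower bound for near directional stationarity.

Our second result is a deterministic scheme whose leading term equals the second term of (4), up to a power of $\log(m/\mu)$. AIPP-S attains the first term. For $\rho_x=\rho_y=\rho$, the two terms cross at $\mu\asymp\rho^{2/3}$. Above this threshold, near convexity of $\hat p$ gives no worst-case gain.

*Related works.* Upper bounds with the exponents in (2) also appear in [10, 13, 17]. Pan, Zheng and Li [16] prove that the exponents $5/2$ and $3$ are optimal for deterministic first-order methods, and [20, 21] give lower bounds for zero-respecting methods. These results do not separate $\mu$ from $m$. Table 1 compares the bounds.

| Source | Curvature of $\hat p$ | Primal-dual | Directional |
|---|---|---|---|
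| AIPP-S [7] | $\mu=m$ | $O(\rho^{-5/2})$ | $O(\rho^{-3})$ |
| Pan, Zheng and Li [16] | $\mu=m$ | $\Theta(\rho^{-5/2})$ | $\Theta(\rho^{-3})$ |
| **This paper** | $\rho^{4/3}\lesssim\mu\le m$ | $\tilde\Theta(\min\{\rho^{-5/2},\mu^{3/4}\rho^{-3}\})$ | $\tilde\Theta(\mu^{3/4}\rho^{-3})$ |

Table 1: Deterministic complexities when all tolerances equal $\rho$ and all constants except $\mu$ are fixed.

Our hard instance borrows several ideas:

- the max function of Nemirovski and Yudin [12];
- zero-chains and resisting rotations [4];
- inner chains that pass through the dual variable [8, 14, 16];
- gates based on the norm of a tail of coordinates [2];
- the gated coupling of max-affine blocks of Li and Pan [9].

The additional ingredient is a family of nonconvex functions placed underneath a nearly convex max function. They do not change $p$, but they govern $\Phi$ at inexact dual points.

The upper bound combines the framework of Monteiro and Svaiter [11] with recursive regularization [1]. Pairing a rough proximal point with a better gradient estimate is an idea from [5]. Gradient oracles whose cost grows with their accuracy are studied in [15, 19].

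*Organization of the paper.* Section 2 gives the assumptions and the results that we quote. Section 3 proves the lower bound. Section 4 presents the scheme and its complexity. Section 5 contains concluding remarks, and two appendices supply technical estimates.

### 1.1. Notation and basic definitions

All spaces are Euclidean and finite-dimensional. We write $t_+:=\max\{t,0\}$ and $\log^+t:=\max\{1,\log t\}$. A function $\psi$ is $\mu$-weakly convex if $\psi+\mu\|\cdot\|^2/2$ is convex. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute. The symbol $\tilde\Theta$ hides logarithmic factors.

## 2. Preliminaries

This section has two subsections. The first specifies the problem class and the oracle, and the second collects known results.

### 2.1. Assumptions and notions of stationary points

We assume the following.

- **(A0)** $h$ is proper, closed and convex with domain $X$, and $Y$ is nonempty, compact and convex with diameter at most $D_y$.
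- **(A1)** $\Phi$ and $\nabla_x\Phi$ are continuous on $\Omega\times Y$ for some open $\Omega\supseteq X$, and $\Phi(x,\cdot)$ is concave.
- **(A2)** Each $\Phi(\cdot,y)$ is $m$-weakly convex on $X$, where $0<m\le L_x$, and on $X\times Y$,
$$\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|\le L_x\|x-x'\|+L_y\|y-y'\|.$$
- **(A3)** A point $x_0\in X$ with $\hat p(x_0)-\inf\hat p\le\Delta$ is given.
- **(A4)** $\hat p$ is $\mu$-weakly convex, where $0<\mu\le m$.

The first four assumptions describe the class in [7]. They imply (A4) with $\mu=m$.

As in [7], an *oracle call* evaluates $\Phi$, $\nabla_x\Phi$ and $h$, and solves the resolvent problems

$$\min_{x\in X}\left\{\lambda h(x)+\tfrac12\|x-x'\|^2\right\},\qquad\max_{y\in Y}\left\{\lambda\Phi(x',y)-\tfrac12\|y-y'\|^2\right\}.$$

A *deterministic method* knows $X$, $Y$, $x_0$ and the constants above. Its queries and its output are arbitrary functions of the earlier answers. Complexities are worst cases over all dimensions.

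A pair $(x,y)\in X\times Y$ is *$(\rho_x,\rho_y)$-primal-dual stationary* if there exist

$$\bar u\in\nabla_x\Phi(x,y)+\partial h(x),\quad\bar v\in\partial[-\Phi(x,\cdot)](y),\qquad\|\bar u\|\le\rho_x,\quad\|\bar v\|\le\rho_y,$$

where $-\Phi(x,\cdot)=+\infty$ outside $Y$. The condition on $\bar v$ implies

$$p(x)-\Phi(x,y)\le D_y\rho_y. \tag{5}$$

A point $x\in X$ is *$\delta$-directional stationary* if $\inf_{\|d\|\le1}\hat p'(x;d)\ge-\delta$. Our scheme gets within $\delta/m$ of such a point, while our lower bound already applies to the distance $\delta/\mu$. The distance $\delta$ used in [7] lies between the two when $\mu\le1\le m$.

### 2.2. Smooth approximation

For $y_0\in Y$ and $\xi>0$, let $p_\xi(x):=\max_{y\in Y}\{\Phi(x,y)-\|y-y_0\|^2/(2\xi)\}$, with maximizer $y_\xi(x)$.

**Proposition 1.** *Assume (A0)–(A3).*

*(a) [7, Proposition 4 and Lemma 5] We have $p-D_y^2/(2\xi)\le p_\xi\le p$. On $X$, the function $p_\xi$ is $m$-weakly convex, and its gradient $\nabla_x\Phi(x,y_\xi(x))$ is Lipschitz with constant $L_\xi:=(L_y\sqrt\xi+\sqrt{L_x})^2$.*

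*(b) [7, Proposition 8] Let $Q_0:=\sqrt{L_x/m}+L_y\sqrt{D_y/(m\rho_y)}$. AIPP-S finds a $(\rho_x,\rho_y)$-primal-dual stationary point in $O(Q_0[m(\Delta+D_y\rho_y)/\rho_x^2+\log^+Q_0])$ oracle calls.*

*(c) [18] Let $s$ be convex with $L$-Lipschitz gradient on $X$. From $x\in X$, $k$ iterations of an accelerated composite gradient (ACG) method give $x_k\in X$ with $(s+h)(x_k)-(s+h)(u)\le2L\|x-u\|^2/k^2$ for all $u\in X$. An iteration uses one gradient at a point of $X$ and one $h$-resolvent.*

## 3. Lower complexity bound

This section has three subsections. They define a saddle function, establish its properties, and deduce the lower bound. The symbols introduced here are used only in this section and Appendix A.

The saddle function mixes two families of functions, called *pieces* and *floors*. The pieces are nearly convex and determine the max function. The floors are nonconvex and never exceed the max function. Each floor hides one block of pieces from the dual resolvent. The floors also contain a nonconvex chain of their own, so moving dual weight onto them does not produce a stationary point.

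### 3.1. The hard saddle function

Fix positive integers $N,n,K,T$ with

$$N\le n\le N^2,\qquad n\le NK. \tag{6}$$

*Scalar functions.* Let

$$\chi(t):=\int_1^t\min\{(u-1)_+,1\}\,du,\qquad r(t):=t-\chi(t)+\chi(-t)+\tfrac32.$$

The function $\chi$ is convex, nondecreasing and 1-Lipschitz. It vanishes on $(-\infty,1]$, has slope 1 on $[2,\infty)$, and satisfies $t-3/2\le\chi(t)\le t_+$. Moreover, $0\le r\le3$ and $r'(t)=1-\chi'(|t|)$. Fix a smooth nondecreasing $\theta$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.

*Coordinates.* The coordinates of $x\in\mathbb R^M$ are split, in order, into $T$ *stages* of $n$ *blocks* each. A block consists of $N$ *links* of $K+1$ coordinates each, followed by a single coordinate called its *pivot*. Thus a block has $K':=N(K+1)+1$ coordinates, and $M=TnK'$. Links and pivots are called *cells*.

We use the scaled coordinates $q_k:=c_kx_k$, where

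- $c_k=\sqrt N$ at the two ends of a link;
- $c_k=\sqrt{NK}$ inside a link;
- $c_k=\sqrt n/N\in[N^{-1/2},1]$ at the last pivot of a stage;
- $c_k=1$ at the other pivots.

If $k$ is the last index of a cell $v$, put $a_v:=q_k$ and $b_v:=\sqrt Nx_k$.

*Cell functions.* Let $v$ be a link with first scaled coordinate $s_v$. Let $a_v^-$ be the value $a_{v'}$ of the preceding link $v'$ in its stage. For the first link of a stage, take $v'$ to be the last pivot of the preceding stage, and set $a_v^-:=2$ for the very first link. With $e_v:=\chi(a_v-1)-s_v$, define

$$A_v:=\frac{e_v-8}N,\qquad B_v:=\frac{\chi(e_v)}N,\qquad U_v:=\frac{\chi(e_v)-\chi(-e_v)-2\theta(a_v^-)\,r(s_v/2)}N,\qquad d_v:=U_v-A_v.$$

For a pivot $v$ with $z=a_v$, define

$$A_v:=\frac{\chi(2N+2-z)}N-16,\qquad B_v:=U_v:=\frac{\chi(-z)}N-\chi\!\left(\frac zN\right),\qquad d_v:=\frac{r(z)}N.$$

The bounds on $\chi$ and $r$ give $0\le d_v\le10/N$ and

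$$A_v+d_v=U_v\le B_v\ \text{ for links},\qquad A_v+d_v\le B_v-9+\chi(z/N)\ \text{ for pivots}. \tag{7}$$

For a pivot, $A_v+d_v$ is nonincreasing in $z$ and constant on $[-1,1]$.

*Gates.* Let $\alpha_t$ be the last scaled coordinate of stage $t$, divided by $n$. Define

$$\zeta_t:=\Big(1-4\theta(\alpha_t)^2-4\sum_{t'<t}(1-\theta(\alpha_{t'}))^2\Big)_+^2,\qquad\Gamma_t:=34n(2\zeta_t-1),$$

$$S:=\frac1N\sum_v\chi(-b_v)-C_1n\sum_{t=1}^Tr(\alpha_t-2).$$

The derivatives $\partial\zeta_t/\partial\alpha_{t'}$ are bounded by an absolute constant. We fix an absolute $C_1\ge1+68\sup|\partial\zeta_t/\partial\alpha_{t'}|$.

*Pieces and floors.* Fix a stage $t$ with scaled pivots $z_1,\dots,z_n$. For a cell $v$ of this stage, write $v<i$ if it lies before block $i$, and $v\ge i$ otherwise. For $v$ in block $j$, let

$$\lambda_v:=\omega_j\,(1-\theta(a_v)),\qquad\omega_j:=\Big(1-N^{-2}\sum_{j'=j}^n(z_{j'}-1)_+^2\Big)_+^2.$$

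Let $V:=[2\theta(a)r(b/2)+\chi(b)]/N\ge0$, where $a$ is the value $a_v$ of the last link of the stage and $b$ is the value $b_v$ of its last pivot. Each coordinate $k$ in block $i$ has the piece

$$P_k:=\sigma_i-q_k,\qquad\sigma_i:=\Gamma_t+\sum_{v<i}A_v+\sum_{v\ge i}B_v.$$

The first block of the stage has the floor $F_1:=0$. For $2\le i\le n$, block $i$ has the floor

$$F_i:=\Gamma_t+\sum_{v<i}(A_v+\lambda_vd_v)+\sum_{v\ge i}U_v-2\chi(z_{i-1})-V+6.$$

*The dual set.* Put $(\mathcal Lx)_k:=q_{k-1}-q_k$ whenever $k-1$ and $k$ lie in the same link. Let $Y_0$ consist of all $y=(\pi,u,\varphi)$ such that

- $\pi$ is a probability vector on the $Tn$ blocks;
- $u\in\mathbb R_+^M$ is nonincreasing along each block $i$, and is at most $\pi_i$ there;
- $\varphi$ is indexed like $\mathcal Lx$, and $\|\varphi\|\le R:=5\sqrt{nK/N}$.

Let $P_k^-:=F_i$ if $k$ is the first index of block $i$, and $P_k^-:=P_{k-1}$ otherwise. With sums over all stages, define

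$$\Phi_0(x,y):=S+\langle\varphi,\mathcal Lx\rangle+\sum_i\pi_iF_i+\sum_ku_k(P_k-P_k^-). \tag{8}$$

By summation by parts, the last two sums form a convex combination of the floors and pieces, and every convex combination arises in this way. We call it the *mixture*. The dual space carries the Euclidean norm

$$\|y\|^2:=\|\pi\|^2+\sum_{k\text{ first in its block}}u_k^2+\frac1{K'}\sum_{\text{other }k}u_k^2+\frac{\|\varphi\|^2}{R^2},$$

so that $\|y\|\le2$ on $Y_0$.

### 3.2. Properties of the hard function

We begin with the two inequalities that the floors are designed to satisfy.

**Lemma 2.** *(a) For $i\ge2$, the floor $F_i$ is everywhere at most the largest piece of its stage.*

*(b) If $k\ge2$ and $x_l=0$ for all $l\ge k-1$, then $P_k(x)\le P_k^-(x)$.*

*Proof.* (a) Suppose first that $\lambda_v>0$ for some $v<i$. Take the first such cell, and let $j$ be its block. Then $a_v<2$ and $\omega_j>0$. The latter gives $z_{j'}<N+1$, and so $\chi(z_{j'}/N)\le1$, for all $j'\ge j$. Applying (7) to the blocks from $j$ onward yields

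$$F_i\le\sigma_j-8(i-j)+6\le\sigma_j-2\le\sigma_j-a_v,$$

and the right-hand side is a piece.

If $\lambda_v=0$ for all $v<i$, apply (7) from block $i-1$ onward. With $z=z_{i-1}$, and since $\chi(z/N)\le\chi(z)$,

$$F_i\le\sigma_{i-1}-9+\chi(z/N)-2\chi(z)+6\le\sigma_{i-1}-z.$$

This is again a piece.

(b) If $k$ is not first in its block, then $P_k=P_{k-1}$. If $k$ is first in stage $t\ge2$, then $\alpha_{t-1}=0$, so $\zeta_t=0$ and $P_k=-34n<0=P_k^-$.

Finally, let $k$ be first in a block $i\ge2$. Then $\chi(z_{i-1})=V=0$, and $B_v=0$ for all $v\ge i$. Also $U_v=0$ for all $v\ge i$, except on the first link of block $i$, where $U_v\ge-6$. Since $\lambda_vd_v\ge0$, we get $F_i\ge\sigma_i=P_k$. ∎

By part (a), the max function is

$$p_0(x):=\max_{y\in Y_0}\Phi_0(x,y)=S(x)+R\|\mathcal Lx\|+\max\Big\{0,\max_kP_k(x)\Big\}. \tag{9}$$

The next lemma is proved in Appendix A.

**Lemma 3.** *There is an absolute constant $C_2\ge1$ such that:*

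*(a) on $\mathbb R^M\times Y_0$, the map $\nabla_x\Phi_0$ is $C_2$-Lipschitz in $x$ and $C_2NK$-Lipschitz in $y$;*

*(b) $p_0$ is $C_2N^{-2}$-weakly convex, and $p_0(0)-\inf p_0\le C_2nT$.*

We now show that information spreads slowly. Let $y^{[j]}$ be obtained from $y$ by setting $u_k$ and $\varphi_k$ to zero for $k>j$.

**Lemma 4.** *Let $y\in Y_0$, let $j\ge0$, and suppose that $x_k=0$ for all $k>j$. Then $y^{[j+1]}\in Y_0$ and $\Phi_0(x,y^{[j+1]})\ge\Phi_0(x,y)$. Moreover, $\nabla_x\Phi_0(x,y^{[j+1]})$ is supported on the first $j+2$ coordinates.*

*Proof.* The first two claims follow from the definition of $Y_0$, formula (8) and Lemma 2(b).

For the last claim, fix $k>j+2$, so that $x_{k-2}$ and all later coordinates vanish. Let $v$ be the cell of $k$. At $y^{[j+1]}$, the term $\langle\varphi,\mathcal Lx\rangle$ does not involve $x_k$, and only pieces $P_l$ with $l\le j+1$ have weight. These pieces depend on $x_k$ only through $B_v$ and the gates. The $k$th partial derivatives of $B_v$, the gates and $S$ vanish, because $\chi'$ and $\theta'$ vanish on $(-\infty,1]$ and $r'(-2)=0$.

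It remains to treat the floors. Near $x$, we have $\lambda_v=1$, and no factor $\omega$ or $\theta(\cdot)$ depends on $x_k$. Hence $x_k$ enters only through $A_v+d_v$, $U_v$, $\chi(z_{i-1})$ and $V$.

If $v$ is a pivot, the first three are locally constant. The same holds for $V$, since the coordinate preceding $v$ is zero. If $v$ is a link, then $A_v+d_v=U_v$ does not depend locally on $a_v$ or on the inner coordinates. If $k$ is its first index, then $e_v=0$ and $a_v^-=0$, so $U_v$ vanishes near $x$. ∎

The following result is the core of the lower bound. It excludes stationary points even when $y$ is far from optimal.

**Proposition 5.** *Let $x\in\mathbb R^M$ and $y\in Y_0$ satisfy*

$$\|\nabla_x\Phi_0(x,y)\|\le\frac1{20\sqrt N},\qquad p_0(x)-\Phi_0(x,y)\le n.$$

*Then $\alpha_T\ge2$, that is, $x_M\ge2N\sqrt n$.*

*Proof.* Suppose that $\alpha_T<2$. Let $g:=\nabla_x\Phi_0(x,y)$, let $g_v$ be its restriction to the cell $v$, and put $\gamma_v:=\sqrt N\|g_v\|$. Then $\sum_v\gamma_v^2\le1/400$. Let $w_v$ be the weight that the mixture gives to the pieces of $v$.

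*Step 1: monotonicity.* For a link $v$, let $\mathbf d_v$ be the direction that raises all its scaled coordinates by one. For a pivot, let $\mathbf d_v$ raise $b_v$ by one. Then $\mathcal L\mathbf d_v=0$ and $\|\mathbf d_v\|^2\le3/N$, so

$$|\langle g,\mathbf d_v\rangle|\le\sqrt3\,\gamma_v/N. \tag{10}$$

For a link, $e_v$ has derivative $\chi'(a_v-1)-1\le0$ along $\mathbf d_v$. It follows that, for every cell $v'$, the functions $A_{v'}$, $B_{v'}$, $U_{v'}$, $A_{v'}+d_{v'}$ and $\lambda_{v'}$ are nonincreasing along every $\mathbf d_v$. So are $-V$ and $S$. Since $d_{v'}\ge0$ and $0\le\lambda_{v'}\le1$, so is $A_{v'}+\lambda_{v'}d_{v'}$. Thus, apart from the gates, all terms of $S$ and of the mixture contribute to $\langle g,\mathbf d_v\rangle$ with the same sign.

*Step 2: the gates.* Suppose that some $\alpha_t\in[1,2]$. By Step 1 and the choice of $C_1$, we have $\partial\Phi_0/\partial\alpha_t\le-n$. The corresponding coordinate of $x$ equals $N\sqrt n\,\alpha_t$, so $\|g\|\ge\sqrt n/N\ge N^{-1/2}$. This is impossible.

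Hence no $\alpha_t$ lies in $[1,2]$, and all gates are constant near $x$. Let $t^*$ be the first stage with $\alpha_{t^*}<1$. Then $\Gamma_{t^*}=34n$, and $\Gamma_t=-34n$ for $t\ne t^*$.

From now on, (10) bounds each contribution in Step 1 separately. The term $\chi(-b_v)/N$ of $S$ gives $b_v>-2$, and hence $a_v>-2$, for every cell.

*Step 3: the links are almost constant.* Let $k$ be a non-first index of a link $v$ in stage $t$. Consider the direction that raises by one the scaled coordinates of $v$ preceding $k$. Its norm is at most $\sqrt{2/N}$. Along it, $S$ is constant and $\langle\varphi,\mathcal Lx\rangle$ has derivative $\varphi_k$. The derivatives of $A_v$, $B_v$ and $U_v$ in $s_v$ are at most $2/N$ in absolute value. Hence

$$|\varphi_k|\le\sqrt2\,\gamma_v/N+w_v+2\bar W_t/N,$$

where $\bar W_t$ is the total weight of stage $t$. A stage has $nN$ links, so

$$\|\varphi\|/\sqrt K\le\sqrt2/20+1+2\sqrt{n/N}\le4\sqrt{n/N}.$$

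By (8) and (9), $n\ge(R-\|\varphi\|)\|\mathcal Lx\|\ge\sqrt{nK/N}\,\|\mathcal Lx\|$. Let $\tau_v$ be the sum of $|(\mathcal Lx)_k|$ over the link $v$. Then $\sum_v\tau_v^2\le K\|\mathcal Lx\|^2\le nN$. Consequently,

$$\tau_v\le n,\qquad\sum_{v\text{ in one stage}}\tau_v\le nN.$$

*Step 4: most of the weight is in stage $t^*$.* Since $a_v>-2$, every link satisfies $-\tau_v-5/2\le e_v\le\tau_v+2$. In any piece, the links therefore contribute at most $3n$, the pivots at most $n$, and $-q_k$ at most $3n$. So all pieces outside stage $t^*$ are negative. By Lemma 2(a), all floors outside that stage are nonpositive.The last pivot of stage $t^*$ satisfies $z_n<n$. Its piece is therefore at least

$$34n-11.5n-16n-n-n\ge4n,$$

where the subtracted terms account for the links, the earlier pivots, the last pivot and $-z_n$.

The mixture is within $n$ of the largest piece. Hence it gives weight at least $3/4$ to the pieces and the floors $F_2,\dots,F_n$ of stage $t^*$.

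*Step 5: these floors have little weight.* Suppose that some link of stage $t^*$ has $a_v<2$, and take the first one. Then $\theta(a_v^-)=1$ and $e_v=-s_v$. Along $\mathbf d_v$, the function $A_v$ has derivative $-1/N$, and $U_v$ has derivative

$$-[\chi'(|s_v|)+r'(s_v/2)]/N\le-1/N.$$

If there is no such link, let $v$ be the last pivot of the stage. Since $b_v>-2$, the function $-V$ has derivative at most $-1/N$ along $\mathbf d_v$.

In both cases, all of $F_2,\dots,F_n$ decrease at rate at least $1/N$ along one common direction. By (10), their total weight is at most $\sqrt3/20<1/4$. So the pieces of stage $t^*$ have weight at least $1/2$.

*Step 6: the pieces have little weight.* Let $W_i$ be the weight of the pieces in block $i$ of stage $t^*$. Let $j_1$ be the first $j$ with $\sum_{i\le j}W_i\ge1/8$, and let $j_2$ be the last $j$ with $\sum_{i\ge j}W_i\ge1/8$. Then

$$W_{j_1}+\dots+W_{j_2}\ge1/4. \tag{11}$$

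Let $v$ be the pivot of a block $j$ with $j_1\le j<j_2$. If $z_j\ge2N$, then $B_v$ has slope $-1/N$, and it occurs in $\sigma_i$ for all $i\le j$. Otherwise $A_v$ has slope $-1/N$, and it occurs in $\sigma_i$ for all $i>j$. In both cases $\gamma_v\ge1/(8\sqrt N)$. Hence $j_2-j_1\le64N/400$, so (11) involves at most $2N$ blocks.

The terms $-q_k$ of the pieces give $w_v\le\sqrt3\gamma_v/N$ for a link, $w_v\le\gamma_v$ for the last pivot, and $w_v\le\gamma_v/\sqrt N$ for the other pivots. By the Cauchy–Schwarz inequality,

$$W_{j_1}+\dots+W_{j_2}\le\frac1{20}\left[2N\left(\frac3N+\frac1N\right)+1\right]^{1/2}=\frac3{20}.$$

This contradicts (11). ∎

### 3.3. The lower bound

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. Let $0<\mu\le m\le L_x$, let $L_y,D_y,\Delta,\rho_x>0$ and $\rho_y\ge0$, and assume (3). Consider a deterministic method that makes at most*

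$$\frac{c\,mG\Delta}{\rho_x^3\max\{(m/\mu)^{3/4},\Lambda^{1/2}\}} \tag{12}$$

*oracle calls. Then there is an instance satisfying (A0)–(A4) on which its primal output is farther than $\rho_x/\mu$ from*

*(a) the primal part of every $(\rho_x,\rho_y)$-primal-dual stationary point, and*

*(b) every $\rho_x$-directional stationary point.*

*In this instance $h\equiv0$, the set $Y$ is a ball, and $\Phi$ is jointly smooth. The conclusion remains valid if the oracle also returns $\nabla_y\Phi$.*

*Proof.* *Extension to a ball.* Put $L:=C_2NK$ and

$$\Psi(x,y):=\max_{y'\in Y_0}\left\{\Phi_0(x,y')-\frac{L^2}2\|y'-y\|^2\right\}. \tag{13}$$

This function is concave in $y$, and $\max_{\|y\|\le2}\Psi(x,y)=p_0(x)$.

Since $\Phi_0$ is affine in its second argument, the maximizer $y'$ is the projection of $y+L^{-2}\nabla_y\Phi_0(x,\cdot)$ onto $Y_0$. It is therefore 1-Lipschitz in $y$ and $L^{-1}$-Lipschitz in $x$. So $\nabla_x\Psi(x,y)=\nabla_x\Phi_0(x,y')$ is $L$-Lipschitz in $y$ and $C_3$-Lipschitz in $x$, where $C_3:=C_2+1$. The gradient $\nabla_y\Psi=L^2(y'-y)$ is Lipschitz as well.

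*Scaling.* Choose

$$N:=\left\lceil\max\{(m/\mu)^{1/2},\Lambda^{1/3}\}\right\rceil,\quad n:=\max\{N,\lceil\Lambda/N\rceil\},\quad\ell:=\frac{20C_3\sqrt N\rho_x}m,\quad\beta:=\frac{m\ell^2}{C_3},$$

$$K:=\left\lfloor\frac G{80C_2N^{3/2}\rho_x}\right\rfloor,\qquad T:=\left\lfloor\frac\Delta{C_2\beta n}\right\rfloor.$$

Then $N\le n\le N^2$, and

$$\beta n=O(\rho_x^2/\mu+D_y\rho_y),\qquad n\sqrt N=O\big((m/\mu)^{3/4}+\Lambda^{5/6}\big).$$

So (3) gives $T\ge1$ and (6). Also $M\ge TnNK\ge c'\,mG\Delta/(N^{3/2}\rho_x^3)$ for an absolute $c'>0$. For small $c$, the quantity (12) is therefore less than $M/2$.

Rescale the dual coordinates to be orthonormal. For matrices $\mathsf U,\mathsf V$ with orthonormal columns, define

$$\Phi(x,y):=\beta\,\Psi(\mathsf U^\top x/\ell,\ 4\mathsf V^\top y/D_y),\qquad Y:=\{\|y\|\le D_y/2\},\qquad x_0:=0.$$

The map $\nabla_x\Phi$ is $m$-Lipschitz in $x$. Its Lipschitz constant in $y$ is at most $4L\beta/(\ell D_y)\le L_y$. By Lemma 3(b), the max function $p=\beta p_0(\mathsf U^\top\cdot/\ell)$ satisfies (A3) and (A4).

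*Location of the stationary points.* We have $\rho_x\ell/\beta=1/(20\sqrt N)$ and $D_y\rho_y\le\beta n$. Consider a primal-dual stationary point $(x,y)$. Since $\Phi_0(\cdot,y')\ge\Psi$ at the maximizer $y'$ of (13), inequality (5) shows that $(\mathsf U^\top x/\ell,y')$ satisfies the hypotheses of Proposition 5.

Now let $x$ be directional stationary. As $\Phi_0$ is affine in $y$, its $x$-gradients over the exact maximizers form a compact convex set. By Danskin's theorem, the directional derivative of $p_0$ is the support function of this set. Hence Proposition 5 applies with some exact maximizer.

In both cases,

$$(\mathsf U^\top x)_M\ge2N^{3/2}\ell>\rho_x/\mu. \tag{14}$$

*Resisting oracle.* Take both dimensions sufficiently large, and fix the columns of $\mathsf V$ that belong to $\pi$. On receiving the $i$th query, fix the columns of $\mathsf U$ and $\mathsf V$ that belong to the indices $2i-1$ and $2i$. Choose them orthogonal to the earlier columns and to all vectors in the first $i$ queries. At the end, choose the remaining columns orthogonal to all earlier columns, all queries and the output.

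In the $i$th query, all coordinates of index greater than $j:=2i-2$ vanish. By Lemma 4, replacing $y'$ by $y'^{[j+1]}$ does not decrease the objective in (13). So the unique maximizer is already truncated. Lemma 4 then shows that $\Phi$ and both partial gradients depend only on the columns fixed so far.

The dual resolvent is a joint maximization over $y$ and $y'$. Truncating $y'$ and deleting the components of $y$ along the columns of index greater than $j+1$ preserves feasibility and does not decrease its objective. These columns can therefore be dropped from the problem. The solution of the reduced problem lies in the span of the queried center and the fixed columns, and it depends only on them.

Thus all answers agree with the final instance. The output has $(\mathsf U^\top x)_M=0$, and (14) completes the proof. ∎

We make two remarks. First, (12) is the bound (4). Second, the proof uses dual stationarity only through (5). The theorem therefore also covers the weaker criterion in which $\|\bar v\|\le\rho_y$ is replaced by (5).

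## 4. Upper complexity bound

This section shows that the second term in (4) is essentially attainable. Its three subsections treat the Moreau envelope of $\hat p$, a multilevel method for inexact gradients, and the resulting scheme.

### 4.1. Gradients of the Moreau envelope

Define

$$f(z):=\min_x\{\hat p(x)+m\|x-z\|^2\},$$

and let $x(z)$ be the minimizer. Then $f\le\hat p$, $\inf f=\inf\hat p$ and $\nabla f(z)=2m(z-x(z))$. The point $x(z)$ is $\|\nabla f(z)\|$-directional stationary.

The form $m\|x-z\|^2+\mu\|z\|^2-\mu\|x\|^2/2$ is positive semidefinite, so (A4) implies that $f$ is $2\mu$-weakly convex. Since $f-m\|\cdot\|^2$ is concave, $\nabla f$ is $2m$-Lipschitz. Hence

$$\|x_0-x(z)\|\le\varrho(z):=\sqrt{\Delta/m}+2\|z-x_0\|.$$

**Lemma 7.** *Given $z$ and $e>0$, one can compute $x\in X$ with $\|x-x(z)\|\le e/(2m)$, and hence $\nabla f(z)$ to accuracy $e$, in*

$$O\left(G/e+\sqrt{L_x/m}\,\log^+(m\varrho(z)/e)\right)$$

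*oracle calls.*

*Proof.* Suppose that $x\in X$ is within $\varrho$ of $x(z)$. Set $\xi=8D_y^2/(m\varrho^2)$. Apply $k=\lceil\sqrt{32(L_\xi+2m)/m}\,\rceil$ ACG iterations to $p_\xi+m\|\cdot-z\|^2+h$, starting at $x$.

By Proposition 1(a) and (c), the result minimizes $\hat p+m\|\cdot-z\|^2$ to within $m\varrho^2/8$. By strong convexity, it is within $\varrho/2$ of $x(z)$. Here $k=O(\sqrt{L_x/m}+G/(m\varrho))$. Start from $(x,\varrho)=(x_0,\varrho(z))$ and sum the costs of the halvings. ∎

### 4.2. A multilevel method for inexact gradients

Let $\psi$ be $\sigma$-strongly convex with $\kappa\sigma$-Lipschitz gradient and minimizer $x^*$. A *query at accuracy $e$* returns $\nabla\psi$ at a given point with error at most $e$. In view of Lemma 7, we assign it the *price* $1/e$. We use two procedures that call each other.

---

**HALVE** $(\psi,\sigma,\kappa,x,e)$

**Input:** $x$ with $\|x-x^*\|\le R:=e/\sigma$.
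**Output:** a point within $R/2$ of $x^*$.

0. If $\kappa\le4$, take five gradient steps of size $1/(4\sigma)$ at accuracy $e/4$, and output the result.
1. Otherwise set $n=\lceil14\kappa^{1/4}\rceil$, $\lambda=96/(\sigma n^2)$, $\eta=e\sqrt n/48$, $A_0=0$ and $w_0=z_0=x$.
2. For $k=1,\dots,n$:
   - set $a_k=\lambda k/4$, $A_k=A_{k-1}+a_k$ and $\tilde w_k=(A_{k-1}w_{k-1}+a_kz_{k-1})/A_k$;
   - set $w_k=\mathrm{GRAD}\big(\psi+\|\cdot-\tilde w_k\|^2/(2\lambda),\,1/\lambda,\,\sqrt\kappa,\,\tilde w_k,\,4R/\lambda,\,\eta\big)$;
   - query $w_k$ at accuracy $e/48$ to obtain $g_k$;
   - let $z_k$ be the projection of $z_{k-1}-a_kg_k$ onto the ball of radius $R$ about $x$.
3. Output $w_n$.

---

**GRAD** $(\psi,\sigma,\kappa,x,H,e)$

**Input:** $x$ with $\|x-x^*\|\le H/\sigma$, and $0<e\le H$.
**Output:** a point at which $\|\nabla\psi\|\le e$.

0. Set $J=\lceil\log_2\kappa\rceil$, $\sigma_j=2^j\sigma$, $\kappa_j=1+2^{-j}(\kappa-1)$, $e_j=2^{-j/8}e/40$ and $\psi_0=\psi$.
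1. Starting from $x$, apply HALVE to $\psi$ with last argument $2^ie_0$ for $i=\lceil\log_2(H/e_0)\rceil,\dots,1$. Call the result $v_0$.
2. For $j=1,\dots,J$, set $\psi_j=\psi_{j-1}+\sigma_{j-1}\|\cdot-v_{j-1}\|^2/2$. Starting from $v_{j-1}$, apply HALVE to $(\psi_j,\sigma_j,\kappa_j)$ with last argument $4e_j$ and then $2e_j$. Call the result $v_j$.
3. Output $v_J$.

---

The saving comes from step 2 of HALVE. Only $n$ queries there need accuracy of order $e$, while the subproblems are solved to the coarser accuracy $\eta\asymp e\sqrt n$.

Put $\vartheta(\kappa):=\exp(C[\log^+\log^+\kappa]^2)=\kappa^{o(1)}$.

**Proposition 8.** *Both procedures produce their stated outputs. GRAD makes at most $\sqrt\kappa\,\vartheta(\kappa)\log^+(H/e)$ queries, of total price $O(\kappa^{1/4}(\log^+\kappa)^C/e)$. Each query has accuracy parameter at least $e/(2\kappa)^C$ and lies within $(2\kappa)^CH/\sigma$ of $x^*$.*

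*Proof.* Correctness is proved in Appendix B.

Let $c_1(\kappa)$ and $c_2(\kappa)$ be the least numbers such that, for every $\kappa'\le\kappa$, HALVE has price at most $c_1(\kappa)\kappa'^{1/4}/e$ and makes at most $c_2(\kappa)\sqrt{\kappa'}$ queries. In GRAD we have $\kappa_j\le\min\{\kappa,3\kappa2^{-j}\}$. So the sums of $\kappa_j^{1/4}/e_j$ and of $\sqrt{\kappa_j}$ are dominated by geometric series, as are the prices in step 1. Hence GRAD has price $O(c_1(\kappa)\kappa^{1/4}/e)$ and makes $O(c_2(\kappa)\sqrt\kappa\log^+(H/e))$ queries.

For $\kappa>4$, the price of HALVE is therefore

$$O\left(n\left[\frac{c_1(\sqrt\kappa)\kappa^{1/8}}{e\sqrt n}+\frac1e\right]\right)=O\left(\frac{(c_1(\sqrt\kappa)+1)\kappa^{1/4}}e\right).$$

In its calls to GRAD, the ratio of the last two arguments is $2n^{3/2}$. Thus

$$c_1(\kappa)\le C(c_1(\sqrt\kappa)+1),\qquad c_2(\kappa)\le C\log^+\kappa\cdot c_2(\sqrt\kappa).$$

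The recursion has depth $O(\log^+\log^+\kappa)$, which gives the first two bounds.

A level with condition number $\kappa'$ divides the accuracy parameter by $O(\kappa'^{1/8})$ and multiplies the distances by $O(1)$. Multiplying over the levels proves the last claim. ∎

### 4.3. The multilevel smoothing scheme

---

**ML-S scheme**

**Input:** a tolerance $0<\delta\le\sqrt{\mu\Delta}$.
**Output:** a point $z$ with $\|\nabla f(z)\|\le\delta$.

0. Set $z_0=x_0$ and $t=0$.
1. Compute $z_{t+1}=\mathrm{GRAD}\big(f+2\mu\|\cdot-z_t\|^2,\,2\mu,\,3m/\mu,\,z_t,\,2\sqrt{\mu\Delta},\,\delta/4\big)$, answering the queries by Lemma 7.
2. If $4\mu\|z_{t+1}-z_t\|\le3\delta/4$, output $z_{t+1}$. Otherwise increase $t$ by one and return to step 1.

---

**Theorem 9.** *Assume (A0)–(A4), and define*

$$\mathcal U(\delta):=\frac{\mu^{3/4}m^{1/4}G\Delta}{\delta^3}\left(\log^+\frac m\mu\right)^C+\frac{\sqrt{\mu L_x}\,\Delta}{\delta^2}\,\vartheta\!\left(\frac m\mu\right)\left(\log^+\frac{m\Delta}{\delta^2}\right)^2.$$

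*(a) If $0<\delta\le\sqrt{\mu\Delta}$, a deterministic method finds a point of $X$ within $\delta/m$ of a $\delta$-directional stationary point in $O(\mathcal U(\delta))$ oracle calls.*

*(b) If $0<\rho_x\le\sqrt{\mu\Delta}$ and $\rho_y>0$, a deterministic method finds a $(\rho_x,\rho_y)$-primal-dual stationary point in $O(\mathcal U(\rho_x)+Q\log^+Q)$ oracle calls, where $Q:=Q_0+G/\rho_x$.*

*Proof.* (a) The function in step 1 is $2\mu$-strongly convex with $6m$-Lipschitz gradient. While $f(z_t)\le f(z_0)$, its gap at $z_t$ is at most $\Delta$. So its minimizer is within $\sqrt{\Delta/\mu}$ of $z_t$, and the call to GRAD is valid.

If the test in step 2 succeeds, then $\|\nabla f(z_{t+1})\|\le\delta$. If it fails, strong convexity gives

$$f(z_{t+1})\le f(z_t)+\frac{(\delta/4)^2}{4\mu}-2\mu\left(\frac{3\delta}{16\mu}\right)^2=f(z_t)-\frac{7\delta^2}{128\mu}.$$

Hence there are $O(\mu\Delta/\delta^2)$ iterations, each moving by $O(\sqrt{\Delta/\mu})$. By the last claim of Proposition 8, every logarithm arising from Lemma 7 is $O(\log^+(m\Delta/\delta^2))$.

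The total cost is of the order of $G$ times the total price, plus $\sqrt{L_x/m}$ times this logarithm times the number of queries. By Proposition 8, this is $O(\mathcal U(\delta))$. One more use of Lemma 7, at the output $z$ with $e=\delta$, gives the required point.

(b) Apply (a) with $\delta=\rho_x/4$, and let $z$ be the output of ML-S. Put

$$\xi:=\max\{D_y/\rho_y,\ 64mD_y^2/\rho_x^2\},\qquad s:=p_\xi+m\|\cdot-z\|^2,\qquad L:=L_\xi+2m.$$

By Proposition 1(a) and strong convexity, the minimizer $x_\xi$ of $s+h$ is within $D_y/\sqrt{m\xi}\le\rho_x/(8m)$ of $x(z)$. Hence $2m\|x_\xi-z\|\le\rho_x/2$.

Every $\lceil4\sqrt{L/m}\,\rceil=O(Q)$ ACG iterations halve the distance to $x_\xi$. Starting from the point in (a), we obtain $x'\in X$ within $\varrho:=\rho_x/(10L)$ of $x_\xi$ in $O(Q\log^+Q)$ calls.

Let $\bar x$ be the result of a composite gradient step of size $1/L$ from $x'$. Then $\|\bar x-x_\xi\|\le\varrho$, and

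$$\bar u:=L(x'-\bar x)+\nabla s(\bar x)-\nabla s(x')-2m(\bar x-z)\in\nabla p_\xi(\bar x)+\partial h(\bar x).$$

Moreover, $\|\bar u\|\le4L\varrho+2m\varrho+\rho_x/2\le\rho_x$. Finally, as in [7], take $\bar y:=y_\xi(\bar x)$ and $\bar v:=(y_0-\bar y)/\xi$. Optimality of $\bar y$ gives $\bar v\in\partial[-\Phi(\bar x,\cdot)](\bar y)$, and $\|\bar v\|\le\rho_y$. ∎

Combining the bounds gives the last row of Table 1.

**Corollary 10.** *Fix $m\le L_x$, $L_y$, $D_y$ and $\Delta$, and let constants depend on them. For sufficiently small $\rho$ and all $\mu\in[C\rho^{4/3},m]$, the following hold for deterministic methods under (A0)–(A4).*

*(a) The complexity of finding a $(\rho,\rho)$-primal-dual stationary point is $\Theta(\rho^{-5/2})$ if $\mu\ge\rho^{2/3}$, and $\tilde\Theta(\mu^{3/4}\rho^{-3})$ if $\mu\le\rho^{2/3}$.*

*(b) For every $\varrho\in[\rho/m,\rho/\mu]$, the complexity of getting within $\varrho$ of a $\rho$-directional stationary point is $\Omega(\mu^{3/4}\rho^{-3})$ and $O(\mu^{3/4}\rho^{-3}(\log^+(m/\mu))^C)$.*

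*Proof.* In this range, $\rho^2/\mu=O(\rho^{2/3})$ and $\rho\Lambda^{5/6}=O(\rho^{1/6})$, while $\rho\mu^{-3/4}\le C^{-3/4}$. So (3) holds for both $\rho_y=\rho$ and $\rho_y=0$, and Theorem 6 gives the lower bounds.

The upper bounds follow from Proposition 1(b) and Theorem 9. The first term of $\mathcal U(\rho)$ dominates the other terms in Theorem 9, because $\mu^{1/4}/\rho\ge\rho^{-2/3}$ and $Q=O(1/\rho)$. ∎

## 5. Concluding remarks

In the range of Corollary 10(a), the better of two strategies is optimal up to logarithms. One can ignore (A4) and smooth as much as $\rho_y$ allows, as AIPP-S does. Alternatively, one can ignore the slack offered by $\rho_y$ and seek a directional stationary point. No deterministic combination of the two advantages improves the exponent.

Three questions remain open here. First, Theorem 6 does not treat randomized methods, and a power of $\log(m/\mu)$ separates it from Theorem 9. Second, the upper bound holds down to $\mu\asymp\rho^2$, where it equals $\rho^{-3/2}$ up to logarithms, but we prove tightness only for $\mu\gtrsim\rho^{4/3}$. Third, our instance multiplies nonconvex functions by dual variables, so it does not settle the subclass in which $x$ and $y$ are coupled only bilinearly.

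## Appendix A. Proof of Lemma 3

All functions below have Lipschitz gradients, and Hessian bounds are operator norm bounds holding almost everywhere. Derivatives are taken in $x$.

Put $h_v:=(1-\theta(a_v))d_v$. Each of $A_v$, $B_v$, $U_v$, $h_v$, $\chi(-b_v)/N$ and $V$ depends on at most three coordinates. Each has gradient $O(N^{-1/2})$ and Hessian $O(1)$, and each coordinate occurs in $O(1)$ of them. A stage has at most $2nN$ cells. So a combination of these functions with bounded coefficients has Hessian $O(1)$, and it has gradient $O(\sqrt n)$ if it is confined to one stage.

Next, $\omega_j$ has gradient $O(1/N)$ and Hessian $O(1/N^2)$, and $|h_v|\le10/N$. By the product rule and $n\le N^2$, the sum $\sum_{v<i}\lambda_vd_v$ has gradient and Hessian of respective orders

$$\sqrt n+n/N=O(\sqrt n),\qquad1+\sqrt n/N+n/N^2=O(1).$$

As a function of $(\alpha_1,\dots,\alpha_T)$, the gate $\zeta_t$ is the composition of $w\mapsto(1-4\|w\|^2)_+^2$ with a coordinatewise map. Its first two derivatives are therefore bounded independently of $T$. Each $\alpha_t$ is a coordinate of $x$ divided by $N\sqrt n$. Hence $\Gamma_t$ has gradient $O(\sqrt n/N)$ and Hessian $O(N^{-2})$. The second sum in $S$, with its coefficient, also has Hessian $O(N^{-2})$.

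(a) These estimates show that $S$, the pieces and the floors all have Hessian $O(1)$. This proves the Lipschitz bound in $x$.

For the bound in $y$, we estimate the linear part of $y\mapsto\nabla_x\Phi_0(x,y)$ on three groups of variables.

- *The $\pi_i$ and the first $u_k$ of each block.* Apart from the gates, their coefficients in (8) have gradients $O(\sqrt n)$, supported on their own stage and the preceding pivot. A stage has $2n$ such variables, so the operator norm is $O(n)$. At most one $\zeta_t$ is positive at any point, so the gates add $O(n/N)$.
- *The other $u_k$.* Their coefficients are $q_{k-1}-q_k$, so the operator norm is at most $2\sqrt{NK}\sqrt{K'}=O(NK)$.
- *The $\varphi_k$.* The operator norm is at most $2\sqrt{NK}\,R=10K\sqrt n$.

By (6), all three are $O(NK)$.

(b) For a link, $e_v$ is convex, and hence so are $A_v$ and $B_v$. The only nonconvex terms in $S+P_k$ are $\Gamma_t$, the second sum in $S$, and the terms $-\chi(z/N)$ on distinct pivots. Together they have Hessian $O(N^{-2})$. Formula (9) then gives the weak convexity.

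Finally, $S(0)=0$, $A_v(0)\le0$ and $B_v(0)=0$, so $p_0(0)\le34n$. Also $p_0\ge S\ge-3C_1nT$. ∎

## Appendix B. Correctness of HALVE and GRAD

We argue by induction on the depth of the recursion.

*HALVE with $\kappa\le4$.* Each step contracts the distance to $x^*$ by $3/4$ and adds an error of at most $R/16$. The final distance is at most $(3/4)^5R+R/4\le R/2$.

*HALVE with $\kappa>4$.* Let $w_k^*$ be the exact minimizer of the $k$th subproblem. By firm nonexpansiveness of the proximal map, both $\|w_k^*-\tilde w_k\|$ and $\|w_k^*-x^*\|$ are at most $\|\tilde w_k-x^*\|$. A valid call to GRAD gives $\|w_k-w_k^*\|\le\lambda\eta$. Also $\|z_k-x^*\|\le2R$ and $n\lambda\eta\le2R$. By induction on $k$,

$$\|\tilde w_k-x^*\|\le2R+(k-1)\lambda\eta\le4R,$$

so every call is valid.

Write $\nabla_k:=\nabla\psi(w_k)$, $r_k:=\nabla_k+(w_k-\tilde w_k)/\lambda$ and $\epsilon_k:=g_k-\nabla_k$. Then $\|r_k\|\le\eta$ and $\|\epsilon_k\|\le e/48\le\eta$. Convexity and the definition of $\tilde w_k$ give

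$$A_k\psi(w_k)-A_{k-1}\psi(w_{k-1})-a_k\psi(x^*)\le\lambda A_k\langle\nabla_k,r_k-\nabla_k\rangle+a_k\langle\nabla_k,z_{k-1}-x^*\rangle.$$

The projection step gives

$$\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k-1}-x^*\|^2\le-a_k\langle g_k,z_{k-1}-x^*\rangle+a_k^2\big(\|\nabla_k\|^2+\|\epsilon_k\|^2\big).$$

Since $a_k^2\le\lambda A_k/2$, the two right-hand sides sum to at most $\lambda A_k\eta^2+2Ra_ke/48$. Summing over $k$ and using $A_n\ge\lambda n^2/8$, we obtain

$$\psi(w_n)-\psi(x^*)\le\frac{4R^2}{\lambda n^2}+\lambda n\eta^2+\frac{Re}{24}=\frac{\sigma R^2}8.$$

Strong convexity now gives $\|w_n-x^*\|\le R/2$.

*GRAD.* The function $\psi_j$ is $\sigma_j$-strongly convex with $\kappa_j\sigma_j$-Lipschitz gradient. Let $v_j^*$ be its minimizer. We claim that $\|v_j-v_j^*\|\le e_j/\sigma_j$.

For $j=0$, this follows from step 1. For $j\ge1$, the point $v_j^*$ is a proximal point of $\psi_{j-1}$ at $v_{j-1}$, so

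$$\|v_{j-1}-v_j^*\|\le\|v_{j-1}-v_{j-1}^*\|\le e_{j-1}/\sigma_{j-1}\le4e_j/\sigma_j.$$

The two calls to HALVE then prove the claim. It also follows that $\sigma_j\|v_j-v_{j-1}\|\le2e_{j-1}+e_j$.

Since $\kappa_J\le2$, we have $\|\nabla\psi_J(v_J)\|\le2e_J$. Therefore

$$\|\nabla\psi(v_J)\|\le2e_J+\sum_{j<J}\sigma_j\|v_J-v_j\|\le2e_J+\sum_{j=1}^J\sigma_j\|v_j-v_{j-1}\|\le3\sum_{j=0}^Je_j\le e.\qquad∎$$
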